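# A Complexity Dichotomy for Trust-Region Subproblems in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods rely on the fact that a nonconvex quadratic function can be minimized globally over a ball in polynomial time. In this paper, we determine when the same holds for bilevel optimization (BLO). We allow arbitrary quadratic objectives, any number of variables at both levels, and a fixed number of quadratic constraints. If the Hessians of the lower-level constraints are proportional, as they are for balls, complements of balls and half-spaces, then the problem can be solved globally in polynomial time. No convexity, constraint qualification, strong duality or uniqueness of the lower-level solution is needed. The condition is sharp: the problem is NP-hard for two lower-level ellipsoids with any prescribed nonproportional Hessians. With unrestricted Hessians it is complete for the existential theory of the reals, and this already holds when two Hessians differ by a matrix of rank one. Finally, with $\ell\ge3$ levels and one ball at each level, the problem is $\Sigma^p_{\ell-2}$-hard.

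## 1 Introduction

Bilevel optimization (BLO) describes a leader whose decision is evaluated at the optimal response of a follower. It covers hyperparameter selection, adversarial learning and min-max optimization. We consider the optimistic formulation

$$\inf_{x\in\mathbb R^m,\,y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad c_i(x,y)\ge0,\ i\in[\kappa],\qquad y\in\operatorname*{argmin}_{z\in\mathcal Y(x)}f(x,z),\tag{1}$$

where $\mathcal Y(x)=\{z:g_j(x,z)\le0,\ j\in[p]\}$. We call $F$ and $f$ the Upper-Level (UL) and Lower-Level (LL) objectives. With the LL value function $f^*(x)=\min_{z\in\mathcal Y(x)}f(x,z)$, problem (1) is the case $\mu=0$ of

$$\inf_{x,y}F(x,y)\quad\text{s.t.}\quad c_i(x,y)\ge0,\ i\in[\kappa],\qquad y\in\mathcal Y(x),\qquad f(x,y)\le f^*(x)+\mu.\tag{2}$$

We call (2) a *Bilevel Trust-Region Subproblem* (BTRS) if $F,f,c_i,g_j$ are polynomials of degree at most two and $g_1$ is strictly convex in the LL variable. It arises when all functions in (2) are replaced by second-order models and the follower is confined to a trust region. The numbers $\kappa$ and $p$ are fixed. The dimensions $m,n$ and the tolerance $\mu\ge0$ are part of the input.

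### 1.1 Related Work

Liu et al. [15] apply a log barrier to a relaxation of the form (2). Our starting point is the trust-region interior-point method of [1], which adds second-order information and updates $x$ and $y$ together. Its subproblem has a single level and is derived by differentiating $f^*$ twice. This requires a differentiable LL solution and an invertible LL Hessian. Colson et al. [8] keep both levels in the subproblem and solve it by mixed-integer programming.

Single-level subproblems are well understood. Global minimizers over a ball have a multiplier characterization [17], and Martínez [16] showed that there is at most one local nonglobal minimizer. Bienstock and Michalka [6] gave a polynomial algorithm that handles a fixed number of balls, complements of balls and half-spaces. Barvinok [2] and Grigoriev and Pasechnik [12] decide systems of a fixed number of quadratics in polynomial time. Building on [2], Bienstock [5] proved polynomial solvability for a fixed number of arbitrary quadratic constraints, one of them ellipsoidal. This includes the Celis–Dennis–Tapia (CDT) problem, which has two ellipsoids.

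With many constraints, BLO is NP-hard for linear data [3, 13] and $\Sigma_2^p$-hard for polynomial data [7]. The hardness of finding local solutions of quadratic min-max problems is studied in [4]. Known tractable cases have a linear or convex follower with few variables or few linear constraints [9, 14], or admit a convex reformulation, as in robust least squares [10] and Stackelberg prediction games [20].

These results do not settle the BTRS. The algorithms of [2, 5, 12] treat existential statements, whereas the last constraint of (2) quantifies over all $z\in\mathcal Y(x)$. With several LL constraints there can be a duality gap, so Lagrange multipliers do not remove this quantifier.

### 1.2 Our Contributions

We show that the complexity of the BTRS is governed by the span of the LL constraint Hessians. When the span is one-dimensional, the value function constraint can be replaced by comparisons with a bounded list of points. The main step is to certify, with boundedly many quadratics, that this list is complete for the unknown $x$. When the span is larger, we construct followers with arbitrarily many tied minimizers. Each tie imposes an independent nonlinear equation on the leader.

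Our results are the following.

- We give a polynomial-time global algorithm for the BTRS with proportional LL constraint Hessians. To our knowledge, it is the first such algorithm that allows arbitrary indefinite quadratic objectives and unbounded dimension at both levels.
- We prove NP-hardness for every prescribed nonproportional pair of positive definite Hessians, and $\exists\mathbb R$-completeness in general. Thus tractability for balls and half-spaces extends to two levels, while that of the CDT problem does not, unless P = NP.
- We show that a third level makes the problem NP-hard even with one ball per level, and that further levels climb the polynomial hierarchy.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $H_j=\frac12\partial^2_{zz}g_j$, so that $H_1\succ0$. All data are rational, and running times refer to the Turing model. Constants in $O(1)$ may depend on $\kappa$ and $p$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial systems, and it contains NP. The proofs are given in the appendix.

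## 2 The Bilevel Certificate Method

In this section, we remove the universal quantifier from (2) under the following condition.

**Assumption 2.1.** There are numbers $\beta_j$, of any sign and possibly zero, such that $H_j=\beta_jH_1$ for all $j\in[p]$.

In the norm defined by $H_1$, the LL constraints are then balls, complements of balls and half-spaces. Their centers, radii and normals may depend on $x$. We aim for a description of the following kind.

**Definition 2.2.** A relation among scalar and vector variables is *short* if it has the form $\exists u\,\Psi$, where $u$ is a vector of auxiliary variables and $\Psi$ is a Boolean combination of $O(1)$ inequalities
$$P(q_1,\dots,q_k)\ge0,\qquad k=O(1).$$
Here the $q_i$ are rational polynomials of degree at most two in all the variables, and each $P$ is a rational polynomial of polynomially bounded degree. The formula must be computable from the instance in polynomial time.

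Satisfiability of a short relation can be decided in polynomial time (Lemma A.2). Short relations are closed under existential quantification and under $O(1)$ conjunctions and disjunctions. The definition does not provide closure under negation, so universal statements need certificates.

Put $\langle u,v\rangle=u^TH_1v$ and $|u|^2=\langle u,u\rangle$, and write
$$f(x,z)=\langle z,Az\rangle+2\langle b(x),z\rangle+f(x,0).$$
Here $A$ is a rational matrix that is self-adjoint for $\langle\cdot,\cdot\rangle$, and $b$ is affine. The first certificate concerns curvature on a variable subspace.

**Proposition 2.3.** *For $r=O(1)$, the following relation among a scalar $\alpha$ and vectors $a_1,\dots,a_r$ is short:*
$$\langle u,(A-\alpha I)u\rangle\ge0\quad\text{for all }u\text{ with }\langle a_1,u\rangle=\dots=\langle a_r,u\rangle=0.$$

It gives access to the two smallest eigenvalues of the LL Hessian on each face of $\mathcal Y(x)$. Together with the convexity of the secular function, this yields a complete list of candidates.

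**Proposition 2.4.** *Let Assumption 2.1 hold and put $D=7\cdot2^p$. There is a short relation $\mathcal R(x,z_1,\dots,z_D)$ with the following properties.*

1. *For every $x$, some list $z_1,\dots,z_D$ satisfies $\mathcal R$.*
2. *If $\mathcal R$ holds and $\mathcal Y(x)\neq\emptyset$, then some $z_k$ is a global minimizer of $f(x,\cdot)$ on $\mathcal Y(x)$.*

Consequently, $(x,y)$ is feasible for (2) if and only if there are $z_1,\dots,z_D$ such that

$$\begin{gathered}c_i(x,y)\ge0\ \ (i\in[\kappa]),\qquad y\in\mathcal Y(x),\qquad \mathcal R(x,z_1,\dots,z_D),\\ z_k\notin\mathcal Y(x)\ \text{ or }\ f(x,y)\le f(x,z_k)+\mu\qquad(k\in[D]).\end{gathered}\tag{3}$$

This relation is short. Algorithm 1 combines it with bisection.

> **Algorithm 1** Bilevel Certificate Method
>
> 1. **Input:** a BTRS, a bound $U$ for $|F|$ on its feasible set, and $\epsilon>0$.
> 2. Construct (3) and find a solution by Lemma A.2. If there is none, report infeasibility.
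> 3. Set $l=-U$ and $u=U$.
> 4. **While** $u-l>\epsilon$, apply Lemma A.2 to (3) together with $F(x,y)\le(l+u)/2$. If a solution exists, store it and set $u=(l+u)/2$. Otherwise set $l=(l+u)/2$.
> 5. **Return** the last pair $(x,y)$ found.

Unlike the method of [1], this algorithm never differentiates $f^*$. The value function may be nonsmooth or even discontinuous.

## 3 Theoretical Investigations

The *decision version* of the BTRS asks whether (2) has a feasible point with $F(x,y)\le F_0$, where $F_0$ is a given rational number.

**Theorem 3.1.** *Fix $\kappa$ and $p$. Under Assumption 2.1, the decision version of the BTRS is solvable in polynomial time, and a witness with algebraic coordinates is computed whenever one exists.*

*If one UL constraint confines $x$ to a ball, then Algorithm 1 either detects infeasibility or returns an exactly feasible point whose value is within $\epsilon$ of the global infimum. Its running time is polynomial in the input length and $\log(1/\epsilon)$.*

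The same proof covers a fixed number of followers who play a pure Nash equilibrium, provided each satisfies Assumption 2.1. One imposes (3) for each follower and treats the variables of the others as part of $x$.

We next show that a rank-one departure from Assumption 2.1 changes the complexity.

**Theorem 3.2.** *For all fixed $\kappa\ge1$ and $p\ge2$, the decision version of the BTRS is $\exists\mathbb R$-complete. For every rational $\mu\ge0$, hardness holds even if*

1. *the only UL constraint is a Euclidean ball in $x$, and $F=-f$;*
2. *the LL feasible set is independent of $x$ and is an intersection of two ellipsoids with a common interior point;*
3. *$H_2-H_1$ has rank one.*

For each fixed $x$, the LL problem of these instances is solvable in polynomial time [5]. The hardness therefore comes from the interaction of the two levels. Moreover, it does not depend on a special choice of Hessians.

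**Theorem 3.3.** *There is a polynomial-time reduction with the following property. It receives an instance of* Partition *with $d$ numbers, a rational $\mu\ge0$, and any two nonproportional rational positive definite matrices of order $n\ge8d+4$. It returns an equivalent decision instance of the BTRS with $\kappa=1$ and $p=2$, in which $H_1$ and $H_2$ are the given matrices.*

Theorems 3.1 and 3.3 give the dichotomy. For each $n$, let $\mathcal H_n$ be a linear space of symmetric matrices of order $n$. Suppose that a rational basis of $\mathcal H_n$, whose first member is positive definite, can be computed in time polynomial in $n$.

**Corollary 3.4.** *Fix $\kappa\ge1$ and $p\ge2$, and restrict the decision version of the BTRS to instances with $H_1,\dots,H_p\in\mathcal H_n$.*

1. *If $\dim\mathcal H_n=1$ for all $n$, the problem is in P.*
2. *If $\dim\mathcal H_n\ge2$ for all large $n$, the problem is NP-hard.*

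Theorem 3.1 includes every min-max problem for a quadratic function over two balls. Our last result shows that the number of levels cannot be increased. It is an analogue for balls of Jeroslow's theorem on multilevel linear programs [13].

**Theorem 3.5.** *Fix $\ell\ge3$. Given a quadratic function $q$, Euclidean balls $\mathcal B_1,\dots,\mathcal B_\ell$ and a rational $F_0$, it is $\Sigma^p_{\ell-2}$-hard to decide whether*
$$\min_{x_1\in\mathcal B_1}\ \max_{x_2\in\mathcal B_2}\ \min_{x_3\in\mathcal B_3}\cdots\ q(x_1,\dots,x_\ell)\le F_0.$$

## 4 Complexity Analysis

Relation (3) uses $O(\kappa)+2^{O(p)}$ quadratics and sign conditions. By Theorem A.1, each test in Algorithm 1 takes polynomial time with an exponent of this order. The number of tests is $O(1+\log(1+U/\epsilon))$. Some restriction on the number of constraints is necessary, since box-constrained quadratic programming is already NP-hard. Table 1 compares our results with the single-level theory.

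**Table 1:** Nonconvex quadratic problems in unbounded dimension with a fixed number of constraints.

| Levels | Constraints of the last level | Complexity | Source |
|---|---|---|---|
| 1 | balls, their complements, half-spaces | polynomial | [6] |
| 1 | arbitrary quadrics | polynomial | [2, 5, 12] |
| 2 | balls, their complements, half-spaces | polynomial | Theorem 3.1 |
| 2 | two ellipsoids with prescribed nonproportional Hessians | NP-hard | Theorem 3.3 |
| 2 | arbitrary quadrics | $\exists\mathbb R$-complete | Theorem 3.2 |
| $\ell\ge3$ | one ball | $\Sigma^p_{\ell-2}$-hard | Theorem 3.5 |

## 5 Conclusion and Discussion

A trust-region subproblem can keep both levels of a nonconvex BLO problem and remain globally solvable in polynomial time. Among classes defined by the span of the LL constraint Hessians, this holds when the span is one-dimensional and fails when it is larger, unless P = NP.

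Algorithm 1 is a complexity result, and we make no claim about its practical speed. The reductions in Theorems 3.2 and 3.3 use exponentially large numbers, so they concern exact or high-accuracy solutions. We leave open whether the exponent can be made polynomial in $p$, and whether Theorem 3.1 holds for the pessimistic formulation.

# Appendix

Appendix A states the published results that we use. Appendices B and C contain the proofs for Sections 2 and 3. Appendix D gives two estimates needed for Theorem 3.5.

## A Technical Results from Real Algebraic Complexity

**Theorem A.1** (Grigoriev and Pasechnik [12]). *Let $Q:\mathbb R^N\to\mathbb R^k$ have components of degree at most two, and let $P$ be a polynomial of degree $d$ in $k$ variables. A finite set meeting every connected component of $\{X:P(Q(X))=0\}$ can be computed, in real univariate representation, with $(dN)^{O(k)}$ arithmetic operations and comparisons in the ordered ring of the coefficients. For integer data, all bit sizes are at most $(dN)^{O(k)}$ times the bit size of the input.*

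**Lemma A.2.** *One can decide in polynomial time whether a short relation is satisfiable, and find a solution if it is.*

*Proof.* Put $\Psi$ in disjunctive normal form and treat its $O(1)$ conjunctions separately. Using a new scalar $\tau$ for each condition, replace $P\ge0$ by $P-\tau^2=0$ and $P<0$ by $\tau^2P+1=0$. The sum of the squares of these equations is a polynomial in $O(1)$ functions of degree at most two. Clear denominators and apply Theorem A.1. ∎

**Theorem A.3** ([11]). *A decision problem is in $\exists\mathbb R$ if and only if it has a polynomial-time verifier on a real RAM, where the certificate may contain real numbers.*

**Theorem A.4** ([19]). *It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be mapped to the plane, not necessarily injectively, so that every edge has length one.*

**Theorem A.5** ([21]). *Deciding a quantified 3-CNF formula with $k$ alternating blocks, the innermost being existential, is $\Sigma_k^p$-complete for odd $k$ and $\Pi_k^p$-complete for even $k$.*

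## B Proofs for Section 2

In this section, orthogonality and pseudoinverses refer to $\langle\cdot,\cdot\rangle$. We repeatedly use the following short relations.

- Sign conditions on polynomials of bounded degree in $O(1)$ scalars and inner products. Through minors, these express the rank and semidefiniteness of matrices of order $O(1)$ with such entries.
- Vector equations $\sum_i\tau_it_i=0$ with $O(1)$ terms, where the $\tau_i$ are scalar variables and the $t_i$ are rational affine functions of the vector variables. Such an equation is equivalent to $\sum_{i,j}\tau_i\tau_j\langle t_i,t_j\rangle=0$. In particular, membership in the span of $O(1)$ vectors is short.
- Comparison of a scalar with a specified eigenvalue of $A$. The eigenvalue is an auxiliary scalar, determined by the characteristic polynomial and a rational isolating interval.

An everywhere defined function with a short graph may be used inside a short relation, by naming its value with an auxiliary variable.

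### B.1 Proof of Proposition 2.3

Let $\mathcal N=\operatorname{span}\{a_1,\dots,a_r\}$, $L=\mathcal N^\perp$ and $Q=A-\alpha I$. Let $\nu$ be the number of negative eigenvalues of $Q$. We claim that $Q$ is nonnegative on $L$ if and only if there are $w_1,\dots,w_\nu$ such that

$$Qw_1,\dots,Qw_\nu\text{ are linearly independent vectors of }\mathcal N,\qquad\big(\langle w_i,Qw_j\rangle\big)_{i,j}\preceq0.\tag{4}$$

We use the standard description of semidefinite subspaces as graphs of contractions. Choose coordinates $(u,v,k)$, with $v\in\mathbb R^\nu$, in which the quadratic form of $Q$ is $\|u\|^2-\|v\|^2$.

Suppose that the form is nonnegative on $L$. Then $\|v\|\le\|u\|$ on $L$, so $v=Tu$ on $L$ for some matrix $T$ with $\|T\|\le1$. Put $w_i=(T^Te_i,e_i,0)$. These vectors are $Q$-orthogonal to $L$, which means that $Qw_i\in\mathcal N$. They are independent modulo $\ker Q$, and the matrix in (4) is $TT^T-I\preceq0$.

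Conversely, let (4) hold. The $(u,v)$-components of the $w_i$ span a space of dimension $\nu$ on which $\|u\|\le\|v\|$. This space is $\{(T^Tv,v):v\in\mathbb R^\nu\}$ for some $T$ with $\|T\|\le1$. Since $L$ is $Q$-orthogonal to it, $v=Tu$ holds on $L$. Hence the form is nonnegative on $L$, and the claim follows.

Condition (4) forces $\nu\le r$. For each $\nu\le\min\{r,n\}$, it is a short relation. The statement that $Q$ has exactly $\nu$ negative eigenvalues compares $\alpha$ with at most two eigenvalues of $A$, so it is also short. Take the disjunction over $\nu$. ∎

### B.2 Proof of Proposition 2.4

The enumeration of active sets follows [6], and the use of the convex secular function follows [16]. What has to be added is a short certificate that no candidate has been omitted.

Call $J\subseteq[p]$ *maximal at $x$* if it is maximal under inclusion among the active sets of global LL minimizers. If $\mathcal Y(x)\ne\emptyset$, such a set exists because $\mathcal Y(x)$ is compact.

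For each $J$, we construct a short relation between $x$ and a list of at most seven points, padded with zeros. A list will exist for every $x$. If $J$ is maximal at $x$, every list satisfying the relation will contain a global minimizer. The conjunction over all $J$ is then the required relation $\mathcal R$.

Put $\mathcal M_J=\{z:g_j(x,z)=0,\ j\in J\}$. When $J$ is maximal, let $\bar z$ be a global minimizer with active set $J$. It is a local minimizer of $f(x,\cdot)$ on $\mathcal M_J$. We also have the following property.

> (∗) If $\Gamma\subseteq\mathcal M_J$ is connected, contains $\bar z$, and $f(x,\cdot)$ is constant on $\Gamma$, then every point of $\Gamma$ is a global minimizer.

Indeed, $\Gamma\cap\mathcal Y(x)$ is nonempty and closed in $\Gamma$. Its points are global minimizers, so by maximality their active set is exactly $J$. It is therefore also open in $\Gamma$, and equals $\Gamma$.

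**Step 1: the set $\mathcal M_J$.** If $\beta_j\neq0$ for some $j\in J$, subtract multiples of that equation from the others. In all cases, $\mathcal M_J$ is then described by at most $p$ equations $\langle a_i,z\rangle=e_i$ and at most one equation $|z-o|^2=R$. Here $a_i,o$ are affine in $x$, and $e_i,R$ are quadratic in $x$. Put $o=0$ if there is no quadratic equation.

The linear equations are inconsistent exactly when $\sum\tau_ia_i=0$ and $\sum\tau_ie_i=1$ for some scalars $\tau_i$. This is a short condition, and in this case we list nothing.

Otherwise, let $\mathcal N=\operatorname{span}\{a_i\}$ and $L=\mathcal N^\perp$. Define $c$ by $\langle a_i,c\rangle=e_i$ for all $i$ and $c-o\in\mathcal N$. Then
$$\mathcal M_J=c+L\qquad\text{or}\qquad\mathcal M_J=\{c+w:w\in L,\ |w|^2=\varrho\},\quad\varrho=R-|c-o|^2.$$

Let $\Pi$ be the orthogonal projection onto $L$. Its graph is short, since $v=\Pi u$ means $v\in L$ and $u-v\in\mathcal N$. Put $B=\Pi A|_L$ and $h=\Pi(Ac+b(x))$. For $w\in L$,
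$$f(x,c+w)=f(x,c)+\langle w,Bw\rangle+2\langle h,w\rangle.$$

Write $B_\lambda=B+\lambda I$. For $u\in L$, the relation $w=B_\lambda^+u$ is short, because it is equivalent to
$$\exists u'\in L:\quad w=B_\lambda u',\qquad B_\lambda(B_\lambda w-u)=0.$$
We may therefore use the functions $w(\lambda)=-B_\lambda^+h$ and $S(\lambda)=|w(\lambda)|^2$, which are defined for all real $\lambda$.

**Step 2: affine and finite sets.** If $\mathcal M_J=c+L$, list $c+w(0)$. When $J$ is maximal, the stationary points of $f(x,\cdot)$ on $\mathcal M_J$ form an affine space that contains $\bar z$ and $c+w(0)$. The objective is constant on this space, so (∗) applies.

Now consider the spherical case. If $\varrho\le0$ or $L=\{0\}$, list $c$. If $\varrho>0$ and $\dim L=1$, list $c\pm\sqrt\varrho\,v$ for a unit vector $v\in L$. These lists contain all of $\mathcal M_J$. The case distinctions are short, since $\dim L$ is determined by the rank of the Gram matrix of the $a_i$.

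**Step 3: singular multipliers.** It remains to treat $\varrho>0$ and $\dim L\ge2$. Introduce orthonormal vectors $v_1,v_2\in L$ and put $\alpha_i=\langle v_i,Av_i\rangle$. Require that $A-\alpha_1I$ be nonnegative on $L$ and that $A-\alpha_2I$ be nonnegative on $L\cap v_1^\perp$. These conditions are short by Proposition 2.3. They hold exactly when $\alpha_1\le\alpha_2$ are the two smallest eigenvalues of $B$, with eigenvectors $v_1,v_2$.

When $J$ is maximal, $\bar w=\bar z-c$ satisfies $B_{\bar\lambda}\bar w=-h$ for some multiplier $\bar\lambda$. The second-order necessary condition says that $B_{\bar\lambda}$ is nonnegative on a hyperplane of $L$. Hence $\bar\lambda\ge-\alpha_2$.

List the four points
$$c+w(-\alpha_i)\pm\sqrt{\max\{0,\varrho-S(-\alpha_i)\}}\;v_i,\qquad i=1,2.\tag{5}$$

Suppose that $\bar\lambda=-\alpha_i$. The solutions of $B_{\bar\lambda}w=-h$, $|w|^2=\varrho$ form a sphere, possibly of radius zero, in $w(\bar\lambda)+\ker B_{\bar\lambda}$. On this sphere,
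$$\langle w,Bw\rangle+2\langle h,w\rangle=\langle h,w\rangle-\bar\lambda\varrho,$$
which is constant because $h\perp\ker B_{\bar\lambda}$. The translate of the sphere by $c$ contains $\bar z$ and the two points (5) with index $i$. It either consists of these two points or is connected. In the first case $\bar z$ is listed, and in the second case (∗) applies.

**Step 4: regular multipliers.** If $\bar\lambda\notin\{-\alpha_1,-\alpha_2\}$, then $B_{\bar\lambda}$ is invertible. Thus $\bar w=w(\bar\lambda)$, $S(\bar\lambda)=\varrho$ and $h\ne0$. If $h=0$, we therefore list nothing more. Assume $h\neq0$, and put
$$\Lambda=\{\lambda:B_\lambda w(\lambda)=-h\},\qquad I_1=\Lambda\cap[-\alpha_1,\infty),\qquad I_2=\Lambda\cap[-\alpha_2,-\alpha_1].$$
We use $I_2$ only if $\alpha_1<\alpha_2$. Membership in these sets is short.

In an orthonormal eigenbasis of $B$, with eigenvalues $\alpha_k$, we have for $\lambda\in\Lambda$
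$$S(\lambda)=\sum_{k:\,h_k\ne0}\frac{h_k^2}{(\alpha_k+\lambda)^2},\qquad S'(\lambda)=-2\langle w(\lambda),B_\lambda^+w(\lambda)\rangle.$$
The complement of $\Lambda$ is exactly the set of poles of this sum. So $I_1$ and $I_2$ are intervals, $S$ is strictly convex on each, and $S\to\infty$ at every excluded finite endpoint. The second formula shows that $S'$ may be used in short relations.

On $I_1$, the function $S$ decreases strictly to zero. Require a number $\lambda_0\in I_1$ such that
$$S(\lambda_0)=\varrho,\qquad\text{or}\qquad\lambda_0=-\alpha_1\ \text{ and }\ S(\lambda_0)\le\varrho.$$
Such a number exists, and no other point of $I_1$ solves $S=\varrho$.

On $I_2$, require numbers $\lambda_-,\lambda_+\in I_2$ satisfying one of the following conditions.

- (a) $\lambda_-=\lambda_+$, $S(\lambda_-)\ge\varrho$, and $S'(\lambda_-)(\lambda-\lambda_-)\ge0$ for both $\lambda=-\alpha_2$ and $\lambda=-\alpha_1$.
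- (b) $\lambda_-<\lambda_+$, $S(\lambda_\pm)\le\varrho$, and each of $\lambda_\pm$ either solves $S=\varrho$ or belongs to $\{-\alpha_2,-\alpha_1\}$.

Such numbers exist, because $S$ attains its minimum on $I_2$. If the minimum is at least $\varrho$, the minimizer gives (a). Otherwise, the endpoints of the compact interval $\{\lambda\in I_2:S(\lambda)\le\varrho\}$ give (b).

In either case, no point of $I_2\setminus\{\lambda_-,\lambda_+\}$ solves $S=\varrho$. Under (a), $\lambda_-$ is the unique minimizer, so $S>\varrho$ elsewhere. Under (b), strict convexity gives $S<\varrho$ on $(\lambda_-,\lambda_+)$ and $S>\varrho$ on $I_2\setminus[\lambda_-,\lambda_+]$.

Add $c+w(\lambda_0)$ and, if $\alpha_1<\alpha_2$, the points $c+w(\lambda_\pm)$ to the list. Whenever $J$ is maximal and $\bar\lambda\notin\{-\alpha_1,-\alpha_2\}$, one of them is $\bar z$.

The cases above cover every $x$. Each uses $O(1)$ short conditions and lists at most seven points. ∎

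## C Proofs for Section 3

We first construct the follower used in Theorems 3.2 and 3.3. It encodes $d$ equations at $d$ widely separated scales. The geometric spacing is borrowed from Newman's rational approximation of the absolute value [18].

For $d\ge1$ and a small rational $\eta>0$, put
$$s_j=\eta^j/d,\qquad\sigma_{j\pm}=2^{\pm1}s_j\quad(j\in[d]),\qquad\omega=\eta^{d+1}/d.$$
For weights $v_{j\pm}$ and $s>0$, define
$$\phi_j(s)=\sum_\pm v_{j\pm}\frac{2s\sigma_{j\pm}}{s^2+\sigma_{j\pm}^2},\qquad G(s)=\sum_{j=1}^d\phi_j(s)+\frac s2-\frac\omega s,\qquad M_{ij}=\phi_j(s_i).$$

**Lemma C.1.** *There is a rational $\eta\in(0,1/8]$ such that, for every $d$, positive rational weights with the following properties can be computed in time polynomial in $d$.*

1. *$G\le1$ on $(0,1]$, and $G(s_i)=1$ for all $i\in[d]$.*
2. *Every row and column of $M-I$ has absolute sum at most $1/3$.*
3. *$\sum_j\phi_j(\omega/3)\le1$.*

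*Proof.* Use the variable $\theta=\ln s$, and put $\theta_j=\ln s_j$. Derivatives are taken in $\theta$, and all implied constants are absolute. We have
$$\phi_j=\sum_\pm v_{j\pm}\operatorname{sech}(\theta-\theta_j\mp\ln2).$$
The function $\operatorname{sech}\theta$ and its first two derivatives are bounded in absolute value by $2e^{-|\theta|}$.

Impose $G=1$ and $G'=0$ at every $\theta_i$. This is a rational linear system of order $2d$ for the weights, with entries of polynomial bit size. Each diagonal block is
$$\begin{pmatrix}4/5&4/5\\12/25&-12/25\end{pmatrix}.$$
The other entries of each row have absolute sum $O(\eta)$, and each block of the right-hand side is $(1,0)^T+O(\eta)$. For small $\eta$, the system thus has a unique solution, and $v_{j\pm}=5/8+O(\eta)$. It follows that $M_{ii}=1+O(\eta)$ and $M_{ij}=O(\eta^{|i-j|})$ for $i\ne j$. This gives part 2.

Consider the profile
$$\phi(\theta)=\frac58\sum_\pm\operatorname{sech}(\theta\mp\ln2)=\frac{25\cosh\theta}{16\cosh^2\theta+9}.$$
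It decreases strictly in $|\theta|$, with $\phi(0)=1$ and $\phi''(0)=-7/25$. Fix $\delta>0$ such that $\phi''\le-1/5$ on $[-\delta,\delta]$.

On the cell $|\theta-\theta_i|\le\frac12\ln(1/\eta)$, the function $G$ differs from $\phi(\theta-\theta_i)$ by $O(\sqrt\eta)$ in the $C^2$ norm. For small $\eta$, it is therefore concave on $|\theta-\theta_i|\le\delta$, where its maximum is the imposed value $1$. On the rest of the cell, $G\le\phi(\delta)+O(\sqrt\eta)<1$.

Outside all cells, $\sum_j\phi_j=O(\sqrt\eta)$. There we get $G\le1/2+O(\sqrt\eta)<1$ for $s\le1$, which completes part 1. The point $s=\omega/3$ lies outside all cells, which gives part 3. ∎

Fix these weights and put $u_{j\pm}=4v_{j\pm}/\sigma_{j\pm}$. The leader chooses $x=(x_1,\dots,x_d)\in(\mathbb R^2)^d$. The follower chooses $y=(s,t,(z_{j\pm}))\in\mathbb R^{4d+2}$, where $z_{j\pm}\in\mathbb R^2$. Put
$$\rho=\sum_{j,\pm}u_{j\pm}\|z_{j\pm}\|^2,\qquad E=\sum_{j,\pm}u_{j\pm}\big(\sigma_{j\pm}^{-2}\|z_{j\pm}\|^2-2x_j^Tz_{j\pm}\big).$$
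For rational numbers $\gamma\in(0,1]$ and $K\ge18/(\gamma\omega^2)$, define

$$\begin{aligned}g_1(y)&=\rho+s^2-st+t^2-t,\\ g_2(y)&=g_1(y)+\gamma(s^2-t),\\ f(x,y)&=2\omega+3s-2s^2+E-K\big(g_1(y)+g_2(y)\big).\end{aligned}\tag{6}$$

Both constraints are strictly convex, and their Hessians differ by a matrix of rank one. At the point $y^\circ$ with $t=1/2$ and all other coordinates zero, both are at most $-1/4$.

By Lemma C.1(2), the vector $\pi=M^{-T}\mathbf 1$ has entries in $[1/2,3/2]$, and $\|M^{-1}\|_\infty\le3/2$. Put $W=\sum_i\pi_i/(2s_i)$. Then $W\ge1/(4\eta)\ge2$.

**Lemma C.2.** *For the follower (6), let $\Phi(x)=d-\|x\|^2-f^*(x)$. On the ball $\|x\|^2\le d$,*
$$\Phi(x)\ge\frac1{6W}\max_j\big|1-\|x_j\|^2\big|.$$
*Moreover, $\Phi(x)=0$ if every $x_j$ is a unit vector.*

*Proof.* For $\tau>0$, completing squares gives
$$E+\frac\rho{\tau^2}\ge-2\tau\sum_j\|x_j\|^2\phi_j(\tau),\tag{7}$$
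with equality at $z_{j\pm}=x_j/(\sigma_{j\pm}^{-2}+\tau^{-2})$. Define
$$\chi(s,\tau)=3s-2s^2-\frac{s^3-s^4}{\tau^2}.$$
Then $\chi(\tau,\tau)=2\tau-\tau^2$ and
$$\partial_s\chi=(3-4s)(1-s^2/\tau^2).\tag{8}$$

*The inequality.* Let $\|x\|^2\le d$ and $\xi_j=1-\|x_j\|^2$. Fix $i\in[d]$, and choose the $z_{j\pm}$ that give equality in (7) for $\tau=s_i$. Since $(\sigma^{-2}+\tau^{-2})^{-1}\le\tau^2$,
$$\rho\le2s_i^3\sum_j\|x_j\|^2M_{ij}\le\tfrac83\,d\,s_i^3<\tfrac{27}{256}.$$
Hence some $s\in[0,3/4]$ satisfies $s^3-s^4=\rho$. With $t=s^2$, we have $g_1=g_2=0$, so the resulting point is feasible. By (8), $\chi(s,s_i)\le\chi(s_i,s_i)$. Using $G(s_i)=1$, we obtain
$$f^*(x)\le2\omega+2s_i-s_i^2-2s_i\sum_j\|x_j\|^2M_{ij}=2s_i(M\xi)_i=:h_i.\tag{9}$$

Put $w_i=\pi_i/(2s_i)$, $\Delta=d-\|x\|^2\ge0$ and $h_*=\min_ih_i$. The choice of $\pi$ gives $\sum_iw_ih_i=\Delta$. Thus $h_*\le\Delta/W\le\Delta/2$. By (9), $\Phi(x)\ge\Delta-h_*$, and therefore
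$$\Delta\le2\Phi(x),\qquad h_*\ge-\Phi(x).$$
It follows that
$$-W\Phi(x)\le w_ih_i\le\Delta+W\Phi(x)\le2W\Phi(x).$$
Since $w_ih_i=\pi_i(M\xi)_i$, we get $\|M\xi\|_\infty\le4W\Phi(x)$. Hence $\|\xi\|_\infty\le6W\Phi(x)$.

*The case of unit vectors.* We already know that $\Phi(x)\ge0$, so it suffices to show $f(x,y)\ge0$ for every feasible $y$. The constraint $g_1\le0$ implies $-1/3\le s\le1$ and $0\le t\le4/3$. In particular, $|s^2-s+t-1|\le2$. Direct expansion gives
$$\rho-s^3+s^4=g_1+\frac{g_2-g_1}{\gamma}\,(s^2-s+t-1)\le-\frac2\gamma(g_1+g_2).$$
Combine this with (7). For $\tau\ge\tau_0:=\omega/3$, we have $K\ge2/(\gamma\tau^2)$, so
$$f(x,y)\ge2\omega+\chi(s,\tau)-2\tau\sum_j\phi_j(\tau).\tag{10}$$

If $s\ge\tau_0$, take $\tau=s$. The right-hand side of (10) equals $2s(1-G(s))$, which is nonnegative by Lemma C.1(1).

If $s<\tau_0$, take $\tau=\tau_0$. By (8),
$$\chi(s,\tau_0)\ge\chi(-\tau_0,\tau_0)=-2\tau_0-\tau_0^2\ge-3\tau_0.$$
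Lemma C.1(3) then gives $f(x,y)\ge2\omega-5\tau_0>0$. ∎

### C.1 Proof of Theorem 3.1

If $(x,y)$ is feasible for (2), then any list from Proposition 2.4(1) satisfies (3). Conversely, if (3) holds, then $\mathcal Y(x)\ne\emptyset$. Some $z_k$ is therefore a global LL minimizer, and $f(x,y)\le f^*(x)+\mu$. Now apply Lemma A.2 to (3) together with $F\le F_0$.

If $x$ is confined to a ball, then $g_1\le0$ bounds $y$ as well. This gives a bound $U$ of polynomial bit size. Throughout Algorithm 1, $l$ is at most the infimum, and the stored point is feasible with value at most $u$. The claim follows. ∎

### C.2 Proof of Theorem 3.2

*Membership.* The certificate is $(x,y)$. Every condition except the value function constraint is checked by evaluation. That constraint holds if and only if no $z$ satisfies
$$g_j(x,z)\le0\ \ (j\in[p]),\qquad f(x,z)+\mu<f(x,y).$$
Introduce slack variables as in Lemma A.2. Theorem A.1 then decides this system with polynomially many real arithmetic operations and comparisons. Theorem A.3 gives membership in $\exists\mathbb R$.

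*Hardness.* Take a graph with $d$ edges and orient them. Let $Cx=0$ express that the signed sum of the edge vectors $x_j\in\mathbb R^2$ vanishes along each cycle of a cycle basis. The graph has a realization as in Theorem A.4 exactly when $Cx=0$ has a solution in unit vectors.

Use (6) with $\gamma=1$ and $K=\max\{18/\omega^2,2\mu\}$. Impose $\|x\|^2\le d$, and put
$$F(x,y)=d-\|x\|^2+\|Cx\|^2-f(x,y).\tag{11}$$
Replacing the LL objective $f$ by $-F$ changes it only by a function of $x$, which does not affect (2).

The points $0$ and $y^\circ$ are LL feasible, and $f(x,y^\circ)-f(x,0)=K\ge\mu$. Since the LL feasible set is connected, $f(x,\cdot)$ takes the value $f^*(x)+\mu$ on it. For fixed $x$, the minimum of $F$ in (2) is therefore
$$\Phi(x)+\|Cx\|^2-\mu.$$
By Lemma C.2, this is at most $F_0=-\mu$ if and only if $Cx=0$ and all $x_j$ are unit vectors. Larger values of $\kappa$ and $p$ are obtained by repeating constraints. ∎

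### C.3 Proof of Theorem 3.3

**Step 1: a gap.** Partition asks whether positive integers $a_1,\dots,a_d$ admit signs with $\sum_j\pm a_j=0$. Put
$$Cx=\Big(\sum_ja_jx_{j1},\ x_{12},\dots,x_{d2}\Big),\qquad\epsilon_0=\frac1{28W\|a\|_1}.$$
For a yes-instance, $\Phi(x)+\|Cx\|^2$ vanishes at some point of the ball $\|x\|^2\le d$.

Conversely, suppose that it is at most $\epsilon_0$ at some point of this ball. Lemma C.2 gives $|1-x_{j1}^2|\le7W\epsilon_0$ for all $j$. Hence
$$\Big|\sum_ja_j\operatorname{sgn}x_{j1}\Big|\le\sqrt{\epsilon_0}+7W\epsilon_0\|a\|_1<1,$$
and we have a yes-instance. This holds for every $\gamma\in(0,1]$.

**Step 2: embedding the two quadratic forms.** Put $N=4d+2$, so that $n\ge2N$. Let $\vartheta_1\le\dots\le\vartheta_n$ be the eigenvalues of $H_1^{-1}H_2$, with $H_1$-orthonormal eigenvectors $e_1,\dots,e_n$. Nonproportionality means that $\vartheta_1<\vartheta_n$.

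We may assume $\vartheta_N<\vartheta_n$. Otherwise, interchange the roles of the two matrices. The new $N$th eigenvalue is then $1/\vartheta_n$, and the new largest eigenvalue is $1/\vartheta_1$. By root isolation and root separation, we can compute a rational $\gamma\in(0,1]$ of polynomial bit size with
$$\vartheta_N(1+4\gamma/3)\le\vartheta_n.$$

Use this $\gamma$ and $K=18/(\gamma\omega^2)$ in (6), and let $G_1,G_2$ be the matrices of the quadratic parts of $g_1,g_2$. The maximum of $s^2/(s^2-st+t^2)$ is $4/3$. So the pair $(G_1,G_2)$ is simultaneously congruent to
$$\big(I_N,\ \operatorname{diag}(1,\dots,1,1+4\gamma/3)\big).$$

For $i<N$, the plane spanned by $e_i$ and $e_{N+i}$ contains an $H_1$-unit vector at which the form $H_2$ equals $\vartheta_N$. The plane spanned by $e_N$ and $e_n$ contains one at which it equals $\vartheta_N(1+4\gamma/3)$. These $N$ planes are mutually orthogonal for both forms. Complete the $N$ vectors to an $H_1$-orthonormal basis and apply the congruence above. This gives an invertible matrix $T$ such that, with $\vartheta=\vartheta_N$,

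$$T^TH_1T=G_1\oplus I_{n-N},\qquad\text{the leading }N\times N\text{ block of }\vartheta^{-1}T^TH_2T\text{ is }G_2.\tag{12}$$

We need (12) only approximately. The construction uses symmetric eigenvalue decompositions and square roots, and only their residuals must be small. Thus, in time polynomial in the input length and $\log(1/\delta)$, we can compute a rational matrix $T$ and a rational $\vartheta\in[\vartheta_N/2,2\vartheta_N]$ satisfying (12) up to error $\delta$ in norm.

**Step 3: stability of the value function.** Below, $\Gamma$ denotes various bounds of the form $2^{\mathrm{poly}}$ in the input length, all independent of $\delta$. We take $\delta$ small compared with their reciprocals. In particular, $T$ is invertible.

Write the new LL variable as $\tilde y=T(y,y')$, where $y\in\mathbb R^N$ is the variable of (6). Define
$$\begin{gathered}\tilde g_1=\tilde y^TH_1\tilde y-t,\qquad\tilde g_2=\vartheta^{-1}\tilde y^TH_2\tilde y-(1+\gamma)t,\\ \tilde f=f(x,y)+\delta^{-2}\|y'\|^2.\end{gathered}$$
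The constraints $\tilde g_1\le0$ and $\vartheta\tilde g_2\le0$ have exactly the prescribed matrices.

In the coordinates $(y,y')$, both the old and the new feasible sets lie in a ball of radius $\Gamma$. On this ball and for $\|x\|^2\le d$, the function $f(x,\cdot)$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz. Also,
$$|\tilde g_i(y,y')-g_i(y)|\le\Gamma(\delta+\|y'\|).\tag{13}$$
The point $(y^\circ,0)$ satisfies both systems with slack at least $1/8$. By convexity, a violation of size $\zeta\le1/8$ is removed by moving a fraction $8\zeta$ of the way toward this point.

If $y$ minimizes the old problem, then $(y,0)$ violates the new constraints by at most $\Gamma\delta$. Hence $\tilde f^*(x)\le f^*(x)+\Gamma\delta$. Conversely, a minimizer of the new problem has $\delta^{-2}\|y'\|^2\le\Gamma$. By (13), its component $y$ violates the old constraints by at most $\Gamma\delta$. Hence $f^*(x)\le\tilde f^*(x)+\Gamma\delta$.

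Choose $\delta$ of polynomial bit size so that $|\tilde f^*-f^*|\le\epsilon_0/4$ on the ball $\|x\|^2\le d$. Use the UL objective (11) with $\tilde f$ in place of $f$. Use the LL objective $(1+4\mu/\epsilon_0)\tilde f$, so that the tolerance $\mu$ changes $\tilde f$ by at most $\epsilon_0/4$.

By Step 1, a yes-instance has a feasible point of value at most $\epsilon_0/4$. For a no-instance, every feasible value exceeds $\epsilon_0/2$. Take $F_0=\epsilon_0/2$. ∎

### C.4 Proof of Corollary 3.4

Part 1 is Theorem 3.1. For part 2, let $H\succ0$ and $H'$ be the first two basis elements of $\mathcal H_n$. For a sufficiently small rational $\tau>0$ of polynomial bit size, $H$ and $H+\tau H'$ are positive definite and nonproportional. Apply Theorem 3.3. ∎

### C.5 Proof of Theorem 3.5

Take a formula as in Theorem A.5 with $\ell-2$ blocks. For each clause, add two bits $b,b'$ to the innermost block and form
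$$(\text{number of true literals in the clause}-1-b-b')^2.$$
Let $q_0$ be the sum of these squares, with all bits encoded by signs. Let the existential blocks minimize and the universal blocks maximize. The value of this game is $0$ if the formula is true, and at least $1$ otherwise. We may assume that each block has at least two variables.

We now relax each block of $k$ signs to the ball of radius $\sqrt k$. Any concatenation of blocks then lies in the ball of the same type. Let $P$ be the penalty of Lemma D.1.

*Universal blocks.* This step is void for $\ell=3$. Let $w\in\mathbb R^k$ be the concatenation of these blocks, and subtract $K_1P(w)$ from the payoff. Choose $K_1$ to be at least $3k$ times a Lipschitz constant of $q_0$ in $w$ for the maximum norm. By Lemma D.1, replacing $w$ by $\operatorname{sgn}w$ never decreases the payoff. This rounding acts on each coordinate separately, so relaxing the universal blocks preserves the value of the game.

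The only nonquadratic term of the new payoff is $-K_1\|w\|_\infty$. Since $\|w\|_1\le k$,
$$-\|w\|_\infty=\min_{\alpha,\beta\in\{0,1\}^k}\Big[-(\alpha-\beta)^Tw+2k\big(\mathbf 1^T(\alpha+\beta)-1\big)^2\Big].$$
Add the bits $\alpha,\beta$ to the innermost existential block. The payoff is again quadratic.

*Existential blocks.* Let $v$ be their concatenation, and add $K_2P(v)$ to the payoff, with $K_2$ chosen in the same way. Rounding $v$ never increases the payoff, so these blocks can also be relaxed without changing the value.

The remaining nonquadratic term is $K_2\|v\|_\infty$. Lemma D.2 replaces it by two further moves over unit balls, a maximization followed by a minimization. We choose the constant in that lemma so that the value increases by at most $1/4$.

The result is a quadratic game with $\ell$ alternating moves over balls. Its value is at most $1/4$ for a true formula and at least $1$ for a false one. For odd $\ell$, the first move minimizes, and we take $F_0=1/2$. For even $\ell$, negate the payoff and take $F_0=-1/2$, which detects false formulas. In both cases, Theorem A.5 gives $\Sigma^p_{\ell-2}$-hardness. ∎

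## D Auxiliary Lemmas

Let $k\ge2$ and let $v\in\mathbb R^k$ satisfy $\|v\|^2\le k$. We use the convention $\operatorname{sgn}0=1$.

**Lemma D.1.** *The function $P(v)=\|v\|_\infty-1+k-\|v\|^2$ vanishes on sign vectors and satisfies $\|v-\operatorname{sgn}v\|_\infty\le3kP(v)$.*

*Proof.* The first claim is immediate. Put $\Delta=k-\|v\|^2$ and $\epsilon=P(v)$. Since $\|v\|_\infty\ge\sqrt{1-\Delta/k}\ge1-\Delta/2$, we have $0\le\Delta\le2\epsilon$. Also, $|v_j|\le1+\epsilon$ for every $j$.

It remains to show that $1-|v_j|\le3k\epsilon$. This is clear for $\epsilon\ge1$. For $\epsilon<1$, it follows from
$$v_j^2\ge k-2\epsilon-(k-1)(1+3\epsilon)\ge1-3k\epsilon.\qquad∎$$

**Lemma D.2.** *Let $R=\operatorname{diag}(1,\dots,k)$ and $K>0$. Then*
$$\max_{\|y\|\le1}\ \min_{\|z\|\le1}\Big[v^Ty-K\big(y^TR(z-y)+1-\|y\|^2\big)\Big]\in\Big[\|v\|_\infty,\ \|v\|_\infty+\frac{4k^2}K\Big].$$

*Proof.* The inner minimum is $v^Ty-K\psi(y)$, where
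$$\psi(y)=\|Ry\|-y^TRy+1-\|y\|^2.$$
Since $\psi$ vanishes at the signed coordinate vectors, the lower bound holds.

Write $y=r\hat y$ with $\|\hat y\|=1$ and $0\le r\le1$. Let $V$ be the variance of the distribution on $[k]$ with probabilities $\hat y_j^2$. Then
$$\|Ry\|-y^TRy\ge r\big(\|R\hat y\|-\hat y^TR\hat y\big)\ge\frac{rV}{2k}.$$

Let $i$ be an integer nearest to the mean of this distribution, and let $e$ be the $i$th coordinate vector multiplied by $\operatorname{sgn}\hat y_i$. Then
$$V\ge\frac{1-\hat y_i^2}{4}\ge\frac{\|\hat y-e\|^2}{8}.$$
Hence
$$\|y-e\|^2=(1-r)^2+r\|\hat y-e\|^2\le16k\,\psi(y).$$
It follows that
$$v^Ty-K\psi(y)\le\|v\|_\infty+\sqrt k\,\|y-e\|-\frac K{16k}\|y-e\|^2\le\|v\|_\infty+\frac{4k^2}K.\qquad∎$$
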